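# TAPS: Truthful Selection of Independent Federated Learners at a Square-Root Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning (FL) server can reach more learners by asking each one to forecast its availability and serving the least available first. A learner that wants to be selected then has a reason to lie. We determine, up to a constant factor, the worst-case cost of removing this incentive without payments.

Suppose that the learners' private signals are finite, independent given public information, and drawn from known distributions. We prove that every selection policy has a counterpart under which truthful reporting is an exact Bayes–Nash equilibrium. A learner that was missed with probability $\varepsilon$ is now missed with probability at most $\sqrt{2\varepsilon}+\varepsilon$, for any number of rounds and learners. No mechanism can guarantee less than $\sqrt\varepsilon/2$. When the goal is to select every learner once, we prove two further results. Aggregation weights in $[1,2]$ keep the error of the average of bounded updates at $O(\varepsilon)$, plus a sampling term. With $N$ participants per round, a lottery that needs no distributional knowledge at the server misses an expected fraction of at most $\sqrt{\varepsilon+1/N}$ in every equilibrium.

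## 1 Introduction

In cross-device FL, a server trains a model with learners that come and go. Their data differ, so the model depends on which of them the server reaches. Each round has limited room. Selecting a learner that will still be present later can mean losing one that is about to leave.

REFL [1] addresses this with forecasts. Every learner predicts its own availability, and the server prefers those least likely to return. The server cannot inspect these predictions. REFL's authors observe that learners seeking influence may understate their availability, and they respond by barring each participant for a few rounds. This leaves a basic question open: how much of the benefit of forecasts survives when learners report them strategically?

Three features make the question difficult. A false forecast cannot be exposed, because a learner that predicts its absence can stay offline. The server typically cannot charge learners, which rules out auctions. Finally, forecasts change, so there is a new opportunity to lie in every round.

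We answer the question for all selection policies at once, under the independence assumption above, through Truthful Availability-aware Participant Selection (TAPS). TAPS runs a given policy on simulated learners and drops real learners at random when they ask for the same treatment too often. Our contributions are:

1. We prove that, for independent learners with known finite signal distributions, TAPS makes truthful reporting an exact Bayes–Nash equilibrium. It respects the policy's constraints and turns a shortfall of $\varepsilon$ into at most $\sqrt{2\varepsilon}+\varepsilon$ (Theorem 1). The proof shows that suitable parameters exist; it does not compute them efficiently.
2. For the goal of selecting each learner once, we show that reweighting removes the square root from the aggregation bias (Theorem 2). For a cap of $N$ participants per round, we give a simple lottery whose equilibria have shortfall at most $\sqrt{\varepsilon+1/N}$ (Theorem 3).
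3. We prove a matching lower bound for all mechanisms without payments, including those given extra capacity (Theorem 4). We also show that Theorem 1 fails without independence (Proposition 1).

## 2 Background

### 2.1 Participant Selection

There are $n$ learners and $T$ rounds. In round $t$, everyone sees a public signal $z_t$, such as the time of day or a regional outage. Learner $i$ also sees a private signal $\theta_{i,t}$. The value $\theta_{i,t}=\bot$ means that it is unavailable. Any other value encodes what it has learned since it was last available, including its forecasts. All signals take finitely many values, and selection does not affect them.

The server selects a set $A_t$ of available learners in each round. The schedule $(A_1,\dots,A_T)$ must be *feasible*. We require only that deleting selections preserves feasibility. Per-round caps, total participation budgets and cool-down periods all qualify.

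Learner $i$ has a known *score* $u_i(B)\in[0,1]$, where $B$ is the set of rounds in which it is selected. The score is monotone under inclusion. Its *shortfall* is $1-\mathbb E u_i(B)$. The main example is **coverage**, $u_i(B)=\mathbf 1\{B\ne\emptyset\}$, for which the shortfall is the probability of never being selected. Another example is the fraction of days on which the learner participates.

A *policy* $\pi$ is a possibly randomized online rule that sees all true signals so far and produces a feasible schedule. We call its execution the *trusted run*. We write $\varepsilon_i$ for the shortfall of learner $i$ in this run and $\varepsilon$ for the average over learners.

A *mechanism* sees only public signals and messages, and makes no payments. An available learner may send any message or stay silent. An unavailable learner is silent, and silent learners cannot be selected. Each learner observes the public signals, its own signals and its own selections. An *equilibrium* is a Bayes–Nash equilibrium: no learner can raise its expected score by changing its strategy. We write $U_i$ for the resulting shortfalls and $U$ for their average.

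### 2.2 Existing Selection Policies

REFL selects the learners with the lowest reported probability of being available in the next round, breaks ties at random, and applies a cool-down. We call this policy *least-available-first*. Oort [2] ranks learners by their losses and speeds. RIFLES [3] uses forecasts to plan several rounds ahead. Our results make no assumption about how a policy uses its information.

## 3 The Case for Truthful Selection

### 3.1 Forecasts and Coverage

Consider the following two-round instance $\mathcal I(a,q)$, with $0<a\le 2/5$, $0<q<1$, $n\ge10$ and the coverage score. Everyone is available in round 1. Independently, each learner is privately told that it is one of two kinds.

- With probability $1-a$ it is *urgent*, and will be absent in round 2.
- With probability $a$ it is *flexible*, and will be absent in round 2 with probability $q$, independently of everything else.

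Each round has room for $N=\lfloor(1-a)n\rfloor\ge n/2$ participants.

With true forecasts, least-available-first serves urgent learners first. The expected number of urgent learners beyond $N$ is at most $1+\sqrt n/2\le\sqrt n$. Round 2 has room for everyone who remains. Hence

$$
\text{trusted shortfall}\;\le\; aq+n^{-1/2}. \tag{1}
$$

A rule that uses only check-ins cannot tell the two kinds apart in round 1. Its shortfall is at least $a(1-a)$.

### 3.2 Forecasts and Manipulation

Under least-available-first, it is an equilibrium for everyone to report probability zero. A learner that reports more is ranked last in round 1 and gains nothing in round 2. Selection is then uniform, and the shortfall is again at least $a(1-a)$. For $a=2/5$ this is 24%, although (1) can be arbitrarily small. The cool-down does not help, since each learner wants only one selection.

**Opportunity.** Suppose that the server rejects a small fraction of urgent claims at random and gives those learners no second chance. Learners that risk little by waiting then prefer to wait. The rejections also free room for learners that risk too much to wait. TAPS balances these two effects in every round.

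## 4 TAPS Design

TAPS has two components:

1. **Selection through stand-ins**, which makes truthful reporting an equilibrium.
2. **Drop-aware aggregation**, which corrects for the random drops.

Section 4.3 gives a simpler alternative for large rounds. Throughout this section we make the following assumption.

**Assumption 1 (Independence given public signals).** Given the past, the law of $z_t$ depends only on $z_{<t}$. Given the past and $z_t$, the signals $\theta_{i,t}$ are independent across learners, and the law of $\theta_{i,t}$ depends only on $(z_{\le t},\theta_{i,<t})$.

The laws may differ between learners and may have arbitrary dependence over time. Sections 4.1 and 4.2 assume that the server knows them.

### 4.1 Selection Through Stand-Ins

The server keeps a simulated *stand-in* for each learner and runs $\pi$ on the stand-ins' signals $\hat\theta_{i,t}$. Fix a learner and omit its index. Let $b_t\in\{0,1\}$ indicate whether $\pi$ selects its stand-in in round $t$.

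**Records.** A *prefix* and a *record* of round $t$ are sequences

$$
g=(z_1,\hat\theta_1,b_1,\dots,z_{t-1},\hat\theta_{t-1},b_{t-1},z_t),\qquad h=(g,\hat\theta_t).
$$

We call $h$ a *child* of $g$. Let $D(g)$ and $D(h)$ be their probabilities in the trusted run, where $\hat\theta=\theta$. We keep only sequences of positive probability. The probabilities of the children of $g$ sum to $D(g)$.

**The solo run.** Assign a *pass probability* $p(h)\in[0,1]$ to each record. A *proxy* is a function that maps a signal history $\theta_{\le t}$ and a prefix $g$ to a child of $g$. It is defined on all signal histories, including impossible ones. There are finitely many proxies.

The solo run is an experiment with one learner, initially *active*. Its true signals follow Assumption 1. In each round, the proxy proposes a record $h$. With probability $p(h)$ the proposal is accepted. Otherwise the learner is permanently *dropped*. After a record, the bit $b_t$ and the next public signal are drawn from their conditional law, given that record, in the trusted run. The learner is selected if it is active, it is available and $b_t=1$.

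For a distribution $\mu$ over proxies, let $\ell(h)$ be the probability that the learner is active and $h$ is proposed. We call $(\mu,p)$ **balanced** if $\mu$ maximizes the expected score in the solo run given $p$, and

$$
p(h)=\frac{D(h)}{\max\{D(h),\ell(h)\}}\qquad\text{for all }h. \tag{2}
$$

Thus a record is rationed only if it is proposed more often than it occurs in the trusted run.

> **Algorithm 1: Selection through stand-ins**
>
> **Input:** a policy $\pi$ and a balanced pair $(\mu_i,p_i)$ for each learner.
>
> Privately and independently draw a proxy from each $\mu_i$. Mark all learners active. In each round:
>
> 1. Collect a reported signal from each learner, treating silence as $\bot$.
> 2. For each active learner, apply its proxy to its reports and prefix to obtain $h$. With probability $p_i(h)$, make $h$ its record. Otherwise drop the learner.
> 3. For each learner dropped now or earlier, draw its record among the children $h$ of its prefix, in proportion to $D_i(h)-\ell_i(h)p_i(h)$. If these numbers all vanish, use $D_i(h)$.
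> 4. Give the stand-in signals to $\pi$, which returns a set $\hat A_t$.
> 5. Select the learners in $\hat A_t$ that are active and did not report $\bot$.

#### 4.1.1 Main Result

**Theorem 1.** *Let Assumption 1 hold. For every policy $\pi$ and all monotone scores in $[0,1]$, balanced pairs exist, and Algorithm 1 has the following properties.*

*(a) Its schedule is feasible for all reports. Under truthful reports, it is contained in a schedule that has the same law as that of the trusted run.*

*(b) Truthful reporting is an equilibrium.*

*(c) In this equilibrium, every learner satisfies*

$$
U_i-1+e^{-U_i}\le\varepsilon_i,\qquad\text{and hence}\qquad U_i\le\sqrt{2\varepsilon_i}+\varepsilon_i .
$$

**Overview of analysis.** Replacing reports by surrogates with the prior distribution is the idea behind the black-box reductions of Bayesian mechanism design [4–6]. Those reductions use payments and a single report. Here the learner pays through its risk of being dropped, and may do so in every round. The main step is to bound the total risk without a factor that depends on $T$. Lemma 4 does this with two estimates of the shortfall that agree to first order.

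**Lemma 1.** *A balanced pair exists.*

*Proof.* Kakutani's theorem [7] states that a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values. The pairs $(\mu,p)$ form such a set. The expected score and each $\ell(h)$ are linear in $\mu$ and polynomial in $p$.

Map $(\mu,p)$ to all pairs $(\mu',p')$ in which $\mu'$ is optimal given $p$ and $p'$ is the right side of (2). That expression is continuous because $D(h)>0$. The optimal $\mu'$ form a nonempty convex set, and their graph is closed. A fixed point is balanced. ∎

From now on, the solo run continues after a drop by using step 3. This does not change the score.

**Lemma 2.** *In the solo run with a balanced pair and true signals, every record $h$ occurs with probability $D(h)$.*

*Proof.* Assume inductively that a prefix $g$ occurs with probability $D(g)$, as it does in round 1. For a child $h$, the learner is active and accepted at $h$ with probability $\ell(h)p(h)=\min\{\ell(h),D(h)\}$.

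The rest of the event that $g$ occurs has probability $\sum_h\bigl(D(h)-\ell(h)p(h)\bigr)$, where the sum is over the children of $g$. Step 3 assigns exactly $D(h)-\ell(h)p(h)$ of this to $h$. So $h$ has probability $D(h)$. The next prefix is drawn from its trusted conditional law, which completes the induction. ∎

Call the sequence of public signals, stand-in signals and sets $\hat A_t$ the *transcript*.

**Lemma 3.** *For any reports, the transcript of Algorithm 1 is one that has positive probability in the trusted run. If everyone is truthful, it has the trusted law. If everyone except $i$ is truthful, then learner $i$ faces the solo run, with the proxy applied to its reports.*

*Proof.* Prefixes are extended only to their children. By Assumption 1 and induction over rounds, the transcript therefore remains possible in the trusted run.

The *side* of learner $j$ consists of its true signals, its reports, its proxy and its coins in steps 2 and 3. The side receives only $z_t$ and $b_{j,t}$, and gives $\pi$ only $\hat\theta_{j,t}$. For a final record $h_j$, let $W_j(h_j)$ be the probability that the side outputs the stand-in signals in $h_j$ when fed the public signals and bits in $h_j$. Let $P_j(h_j)>0$ be the same probability for a side that outputs its true signals.

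Different sides use independent randomness, so the chain rule gives

$$
\Pr[\text{transcript}]=\Pr\nolimits_{\rm trusted}[\text{transcript}]\;\prod_j\frac{W_j(h_j)}{P_j(h_j)}. \tag{3}
$$

In the solo run, the chain rule gives $h_j$ probability $D_j(h_j)W_j(h_j)/P_j(h_j)$. By Lemma 2, the ratio $W_j/P_j$ equals 1 for a truthful learner. This proves the second claim.

If only $i$ deviates, only its ratio remains in (3). Summing over transcripts with a given $h_i$ and final bit $b_{i,T}$ yields the solo law. The same calculation applies when $W_i$ also specifies the true signals and coins of side $i$. This proves the third claim. ∎

Fix a learner again, and let $U_i$ be its shortfall in the balanced solo run. By (2), $p(h)>0$. Put $s(h)=1/p(h)-1$. Let $B(h)$ be the set of earlier rounds in which $h$ shows a selection.

Let $h_1,\dots,h_T$ be the records of the *trusted* run, and let $Y$ be an independent uniform variable on $(0,1]$. Define

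$$
S=\sum_{t=1}^T s(h_t)\,\mathbf 1\{u(B(h_t))<Y\}.
$$

**Lemma 4.** $\;\mathbb ES\le U_i\le\varepsilon_i+1-\mathbb Ee^{-S}$.

*Proof.* The learner is dropped at $h$ with probability

$$
\ell(h)(1-p(h))=D(h)s(h). \tag{4}
$$

Indeed, both sides vanish if $p(h)=1$, and otherwise $\ell(h)=D(h)/p(h)$. A learner dropped at $h$ is selected only in rounds of $B(h)$, so its score is at most $u(B(h))$. The drop events are disjoint. Therefore

$$
U_i\ge\sum_hD(h)s(h)\bigl(1-u(B(h))\bigr)=\mathbb ES.
$$

For the upper bound, consider the proxy that always proposes the true signal. Its solo run can be generated by drawing a trusted run and then tossing the pass coins along it. The learner is available whenever $b_t=1$.

The rounds with $u(B(h_t))<Y$ form an initial segment. If the trusted score is at least $Y$ and the learner passes in all these rounds, then its actual score is at least $Y$. Given the trusted run and $Y$, the probability of passing is a product of factors $1/(1+s(h_t))$, and is at least $e^{-S}$. The trusted score is below $Y$ with probability $\varepsilon_i$.

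This proxy thus has expected score at least $\mathbb Ee^{-S}-\varepsilon_i$. The optimal distribution $\mu$ does at least as well. ∎

*Proof of Theorem 1.* Balanced pairs exist by Lemma 1. Part (a) follows from Lemma 3, because step 5 only deletes selections.

For (b), suppose that the other learners are truthful. By Lemma 3, learner $i$ faces the solo run. Fix its private coins and the proxy drawn for it. While it is active, its proposals are functions of its true signal history and its prefix. Its reporting strategy, combined with the proxy, is therefore another proxy. Reporting $\bot$ may also forfeit a selection, which cannot raise the score. Since $\mu_i$ is optimal among distributions over proxies, no deviation helps.

For (c), Lemma 4 and Jensen's inequality give

$$
U_i\le\varepsilon_i+1-e^{-\mathbb ES}\le\varepsilon_i+1-e^{-U_i}.
$$

The inequality $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$ now yields $U_i^2\le\varepsilon_i(2+U_i)$. Hence $U_i\le\sqrt{2\varepsilon_i}+\varepsilon_i$. ∎

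**Significance of results.** The bound holds for each learner separately. It does not depend on the horizon, the population, the capacity or the number of possible forecasts. Any policy with vanishing shortfall therefore has a truthful counterpart with vanishing shortfall, using no additional participants.

### 4.2 Drop-Aware Aggregation

The square-root loss comes from coins whose probabilities the server knows. This permits inverse-probability weighting [8], and the weights can be capped at 2.

Consider the coverage score. By deleting repeated selections, assume that $\pi$ selects each learner at most once. Let $G(h)$ be the product of $1/p$ over $h$ and the earlier records that it extends. A learner selected at record $h$ receives weight $w_i=\min\{G(h),2\}$. A learner that is never selected has $w_i=0$.

**Theorem 2.** *In this setting, under Assumption 1, $\mathbb Ew_i\le1$ for all reporting strategies. Under truthful reporting, $\mathbb Ew_i\ge1-18\varepsilon_i$.*

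*Further, let $v_1,\dots,v_n$ be vectors of Euclidean norm at most $\zeta$. They may depend arbitrarily on the signals, provided that they and the signals are jointly independent of the server's coins. Under truthful reporting,*

$$
\mathbb E\Bigl\|\frac1n\sum_iw_iv_i-\frac1n\sum_iv_i\Bigr\|\le\zeta\Bigl(18\varepsilon+\sqrt{2U/n}\Bigr).
$$

For example, $v_i$ can be learner $i$'s gradient at a fixed model. The corresponding bound for the trusted run with unit weights is $\zeta\varepsilon$.

*Proof.* Start a variable at 1. In each round in which the learner is active and its stand-in has not previously been selected, divide the variable by $p(h)$ on a pass and set it to 0 on a drop. For any reports, this is a martingale whose final value is at least $w_i$. Hence $\mathbb Ew_i\le1$.

Now assume truthful reports. Freeze the martingale just before the coin toss at the first such proposal with $G(h)>2$. Its final value $X_i$ has mean 1 and lies in $\{0\}\cup[1,2]$. It equals $w_i$ unless one of two events occurs.

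*The learner is missed without an early drop.* Call a drop at $h$ early if $B(h)=\emptyset$. By (4), an early drop has probability $\mathbb ES$. This first event therefore has probability $m=U_i-\mathbb ES$. With $\psi(x)=x-1+e^{-x}$, Lemma 4 gives

$$
m+\mathbb E\psi(S)\le\varepsilon_i. \tag{5}
$$

*The martingale is frozen.* Let $\mathcal H$ consist of the records with $B(h)=\emptyset$ at which $G$ first exceeds 2. Each has $p(h)<1$, so $\ell(h)=D(h)(1+s(h))$. A trusted run meets $\mathcal H$ at most once. If it meets it at $h$, then $S\ge s(h)$ and $S\ge\ln G(h)>\ln2$. Thus freezing has probability

$$
\sum_{h\in\mathcal H}D(h)(1+s(h))\le\mathbb E\bigl[(1+S)\mathbf 1\{S\ge\ln2\}\bigr]\le9\,\mathbb E\psi(S).
$$

The last step holds because $\psi(x)/(1+x)$ is increasing on $x\ge0$ and exceeds $1/9$ at $\ln2$.

Since $|X_i-w_i|\le2$, (5) implies $\mathbb E|X_i-w_i|\le18\varepsilon_i$. This proves the lower bound on $\mathbb Ew_i$. Also,

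$$
\mathbb E(X_i-1)^2\le\mathbb E|X_i-1|=2\Pr[X_i=0]\le2U_i.
$$

Reveal all signals and vectors first, and then the server's coins one at a time. Each $X_i$ changes only at learner $i$'s own pass coins. These martingales are therefore orthogonal given the signals and vectors, and

$$
\mathbb E\Bigl\|\sum_i(X_i-1)v_i\Bigr\|^2\le2nU\zeta^2.
$$

The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

### 4.3 Selection Without Distributional Knowledge

When the only constraint is a per-round cap, the learners can act as their own proxies.

> **Algorithm 2: Ticket lottery with capacity $N'$**
>
> 1. Each learner has one ticket, which it may spend in any round in which it is available.
> 2. If at most $N'$ tickets are spent in a round, select all their holders. Otherwise select $N'$ of them uniformly at random.
> 3. Spent tickets are never returned, and the server announces nothing else.

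A learner's *regret* is the most that it could gain by changing its strategy. All regrets vanish in equilibrium.

**Theorem 3.** *Let Assumption 1 hold and use the coverage score. Suppose that some policy selects at most $N$ learners per round and has average shortfall $\varepsilon$. Run Algorithm 2 with integer capacity $N'=(1+\eta)N$, where $\eta\ge0$. For any strategy profile with average regret at most $\delta$, put $\varepsilon'=\varepsilon+\delta+1/N$. Then*

$$
U^2+\eta U\le(1+\eta)\varepsilon'.
$$

*In particular, $U\le\sqrt{\varepsilon'}$, and $U\le(1+1/\eta)\varepsilon'$ if $\eta>0$.*

*Proof.* Let $L_t$ be the number of tickets spent in round $t$. Let $\chi(k)=(1-N'/k)_+$ be the probability of losing among $k$ entrants.

Learner $i$ has the following deviation. It simulates the other learners' signals from the public signals and runs the policy on these and its own signals. It spends its ticket when first selected. Let $x_{it}(z)$ be the probability that this happens in round $t$, given the entire public sequence $z$. The simulation has the trusted law, so $\sum_ix_{it}(z)\le N$, and the ticket remains unspent with probability $\varepsilon_i$.

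Given $z$, this deviation is independent of the other learners' actual entries. Their number in round $t$ is at most $L_t$. Summing the regret inequalities gives

$$
nU\le n(\varepsilon+\delta)+N\sum_t\mathbb E\chi(L_t+1). \tag{6}
$$

Only rounds with $L_t\ge N'$ contribute, and there are at most $n/N'$ of them. Put $R_t=(L_t-N')_+$. In such a round,

$$
N'\chi(L_t+1)=N'-\frac{N'^2}{L_t+1}\le N'-\frac{N'^2}{L_t}+1=R_t-\frac{R_t^2}{L_t}+1.
$$

Let $M$ be the number of unspent tickets. Then $Z=M+\sum_tR_t$ learners are missed, and $M+\sum_tL_t=n$. By Cauchy–Schwarz, omitting empty rounds,

$$
M+\sum_t\frac{R_t^2}{L_t}\ge\frac{Z^2}{n}.
$$

Hence $\sum_t(R_t-R_t^2/L_t)\le Z-Z^2/n$. The right side has expectation at most $n(U-U^2)$. Substitution into (6) gives

$$
U\le\varepsilon'+\frac{U-U^2}{1+\eta},
$$

which is the stated inequality. The two consequences follow from $0\le U^2\le U$. ∎

Regret is at most 1. The theorem therefore also applies when a fraction $\delta$ of the learners use arbitrary strategies and the others respond optimally.

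## 5 Evaluation

We evaluate these guarantees analytically, through three questions:

- Can another mechanism avoid the square root?
- How much does extra capacity help?
- Is independence necessary?

### 5.1 Optimality and Extra Capacity

**Theorem 4.** *Let $\varepsilon>0$ and $\eta\ge0$ satisfy $\sqrt\varepsilon+2\eta\le2/5$, and let $n\ge10$. There is a two-round coverage instance with independent learners and a capacity $N\ge n/2$ such that:*

*(a) least-available-first has trusted shortfall at most $\varepsilon+n^{-1/2}$;*

*(b) every equilibrium of every mechanism that selects at most $(1+\eta)N$ learners per round has*

$$
U\ge\frac{\varepsilon}{2\sqrt\varepsilon+4\eta}.
$$

*Proof.* Use $\mathcal I(a,q)$ with $a=\sqrt\varepsilon+2\eta$ and $q=\varepsilon/a$. Part (a) is (1).

Fix an equilibrium. Let $x_i$ be the probability that learner $i$ is urgent and is not selected in round 1. Let $y_i$ be the probability that it is flexible and is not selected in round 1. Write $x,y$ for the averages.

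Conditional on being urgent, the learner has shortfall $x_i/(1-a)$. Conditional on being flexible, it has shortfall at least $qy_i/a$. A flexible learner can follow the urgent strategy and stay silent in round 2, so its shortfall cannot exceed the urgent one. Together with the capacity bound, this gives

$$
U\ge x+qy,\qquad(1-a)qy\le ax,\qquad x+y\ge1-(1+\eta)(1-a)\ge a-\eta.
$$

The middle inequality implies

$$
(x+qy)(a+q-aq)-q(x+y)=(1-q)\bigl(ax-(1-a)qy\bigr)\ge0.
$$

Therefore $U\ge q(a-\eta)/(a+q)$. Since $q\le\sqrt\varepsilon$, we have $a+q\le2(\sqrt\varepsilon+\eta)=2(a-\eta)$. Thus $U\ge q/2$, which is the claim. ∎

For $\eta=0$ and $n\to\infty$, the worst-case shortfall of the best mechanism lies between $\sqrt\varepsilon/2$ and $\sqrt{2\varepsilon}+\varepsilon$. With extra capacity, Theorems 3 and 4 give the order

$$
\Theta\bigl(\min\{\sqrt\varepsilon,\ \varepsilon/\eta\}\bigr)
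$$

for coverage with large rounds, in the parameter range of Theorem 4.

**Repeated interaction.** Audits and reputation do not avoid this bound. Repeat the two rounds for any number of periods. Let each learner keep its kind, draw the absences afresh, and score the fraction of periods in which it is selected. A flexible learner can imitate an urgent one throughout. The same three inequalities then hold with $x$ and $y$ averaged over periods.

### 5.2 The Role of Independence

**Proposition 1.** *Without Assumption 1, for every $\gamma>0$ there is a coverage instance, with feasibility closed under deletion, in which a policy has shortfall at most $\gamma$ but every equilibrium of every mechanism has $U\ge1/2-\gamma$.*

*Proof.* Take two groups of $k$ learners. The first is available only in round 1. Each of its members is privately and independently *marked* with probability $a$. Let $F$ be the marked set.

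Assign a distinct round $t(F')>1$ to each subset $F'$ of the first group. The second group is available only in round $t(F)$ and has no earlier information. For each $F'$, allow the schedule that selects the first-group learners outside $F'$ in round 1 and the second group in round $t(F')$. Allow all deletions from these schedules. Choosing $F'=F$ gives shortfall $a/2$.

Fix an equilibrium, and let $E$ be the event that no marked learner is selected. The second group can be served only on $E$. A marked learner and an unmarked one can imitate each other. Hence each first-group learner has the same selection probability in both cases, which is at most $1-\Pr[E\mid i\in F]$. Moreover,

$$
\frac1k\sum_{i=1}^k\Pr[E\mid i\in F]=\frac{\mathbb E[\,|F|\mathbf 1_E]}{ak}\ge\Pr[E]-\frac1{\sqrt{ak}},
$$

because $|F|$ has mean $ak$ and variance at most $ak$. Averaging the two groups' shortfalls gives $U\ge\frac12-\frac1{2\sqrt{ak}}$. Choose $a$ small and then $k$ large. ∎

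## 6 Discussion

**What learners want.** Exact truthfulness is proved for learners that value selection through a known monotone score. For a learner that values its aggregation weight instead, Theorem 2 limits the expected gain from a unilateral lie to $18\varepsilon_i$. We do not treat learners that want to avoid work or send corrupted updates. Our model also excludes information about other learners that leaks through the trained model.

**Open questions.** Theorem 1 concerns the truthful equilibrium and does not exclude others. The number of records can be exponential in $T$, and we give no efficient method for finding balanced pairs. The leading constants in Theorems 1 and 4 differ by a factor of $2\sqrt2$. Proposition 1 uses constraints that link different rounds, so general correlations under a plain per-round cap remain open.

## 7 Integration with FL Frameworks

The ticket lottery changes only the check-in step. The server stores one bit per authenticated learner, recording whether its ticket is spent, and samples uniformly among the entrants. Forecasts stay on the devices.

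Given the odds of winning in each round, a learner's best response is an optimal stopping problem. Repeated improvement leads to an approximate equilibrium. Indeed, the expected Rosenthal potential [9]

$$
\mathbb E\sum_t\sum_{j=1}^{L_t}\min\{1,N'/j\}
$$

lies in $[0,n]$, and changes by exactly a learner's gain when that learner changes strategy. There can thus be at most $n/\delta$ successive unilateral improvements larger than $\delta$. Once none remains, Theorem 3 applies.

## 8 Related Work

**Availability-aware selection.** REFL [1] supplies the selection rule and the concern about false forecasts from which this work starts. MDA [10] and RIFLES [3] also select by availability. Ribero et al. [11] optimize long-run participation rates. Aamand et al. [12] show that matching to the lowest predicted degree is optimal among online algorithms on a family of random graphs. These works do not give equilibrium guarantees for reported forecasts. FedStaleWeight [13] studies a different incentive, that of misrepresenting update speed under buffered aggregation.

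**Black-box reductions.** The closest technical work is by Hartline and Lucier [4], Hartline, Kleinberg and Malekian [5], and Bei and Huang [6]. They make algorithms Bayesian incentive compatible by remapping types while preserving their distribution. Our stand-ins follow this idea. Square-root revenue losses also arise when approximately truthful auctions are made exactly truthful [14]. All these reductions use payments and static types. To our knowledge, Theorem 1 is the first such reduction for evolving private information that uses no payments and has a loss independent of the horizon.

**Allocation without money.** Destroying value to create incentives appears in money burning [15] and partial allocation [16]. Jackson and Sonnenschein [17] and Escobar and Toikka [18] restrict reports to match known frequencies. They approach efficiency over many independent or ergodic repetitions. Theorem 1 needs no repetition and permits permanent private types, for which Section 5.1 shows that the loss persists. The proof of Theorem 3 uses the simulated-deviation method for games of incomplete information [19]. Its comparison with a lower-capacity optimum follows the approach of Roughgarden and Tardos [20].

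## 9 Conclusion

Selection by self-reported availability can lose its entire benefit to strategic reports. For learners that value selection and are independent given public signals, most of that benefit can be recovered without payments. With known finite signal distributions, a trusted shortfall of $\varepsilon$ becomes $O(\sqrt\varepsilon)$ in an exact truthful equilibrium, and this order is optimal. For coverage, bounded weights keep the aggregation bias at order $\varepsilon$, and a ticket lottery attains the optimal order when rounds are large.

## References

[1] A. M. Abdelmoniem, A. N. Sahu, M. Canini, S. A. Fahmy. REFL: Resource-Efficient Federated Learning. EuroSys, 2023. arXiv:2111.01108.

[2] F. Lai, X. Zhu, H. V. Madhyastha, M. Chowdhury. Oort: Efficient Federated Learning via Guided Participant Selection. OSDI, 2021.

[3] RIFLES: Resource-effIcient Federated LEarning via Scheduling. arXiv:2505.13169, 2025.

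[4] J. D. Hartline, B. Lucier. Bayesian Algorithmic Mechanism Design. STOC, 2010.

[5] J. D. Hartline, R. Kleinberg, A. Malekian. Bayesian Incentive Compatibility via Matchings. SODA, 2011.

[6] X. Bei, Z. Huang. Bayesian Incentive Compatibility via Fractional Assignments. SODA, 2011.

[7] S. Kakutani. A Generalization of Brouwer's Fixed Point Theorem. Duke Mathematical Journal, 1941.

[8] D. G. Horvitz, D. J. Thompson. A Generalization of Sampling Without Replacement from a Finite Universe. Journal of the American Statistical Association, 1952.

[9] R. W. Rosenthal. A Class of Games Possessing Pure-Strategy Nash Equilibria. International Journal of Game Theory, 1973.

[10] MDA: Availability-Aware Federated Learning Client Selection. arXiv:2211.14391, 2022.

[11] M. Ribero, H. Vikalo, G. de Veciana. Federated Learning Under Intermittent Client Availability and Time-Varying Communication Constraints. arXiv:2205.06730, 2022.

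[12] A. Aamand, J. Y. Chen, P. Indyk. (Optimal) Online Bipartite Matching with Degree Information. NeurIPS, 2022.

[13] FedStaleWeight: Buffered Asynchronous Federated Learning with Fair Aggregation via Staleness Reweighting. arXiv:2406.02877, 2024.

[14] Y. Cai, A. Oikonomou, G. Velegkas, M. Zhao. An Efficient ε-BIC to BIC Transformation and Its Application to Black-Box Reduction in Revenue Maximization. SODA, 2021.

[15] J. D. Hartline, T. Roughgarden. Optimal Mechanism Design and Money Burning. STOC, 2008.

[16] R. Cole, V. Gkatzelis, G. Goel. Mechanism Design for Fair Division: Allocating Divisible Items Without Payments. EC, 2013.

[17] M. O. Jackson, H. F. Sonnenschein. Overcoming Incentive Constraints by Linking Decisions. Econometrica, 2007.

[18] J. F. Escobar, J. Toikka. Efficiency in Games with Markovian Private Information. Econometrica, 2013.

[19] T. Roughgarden. The Price of Anarchy in Games of Incomplete Information. EC, 2012.

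[20] T. Roughgarden, É. Tardos. How Bad Is Selfish Routing? Journal of the ACM, 2002.
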